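# The Worst-Case Number of Predictor Steps in the LMI Approach to Discrete-Time Riccati-Type Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under stabilizability and feasibility, the maximal solution of $N$ coupled $n\times n$ generalized Riccati equations is the optimum of a semidefinite program. We prove that the curvature integral of its central path is $O(nN)$ for all coefficients, and that this order is attained. We also study the predictor–corrector method with exact recentering, started on the path. With $d=nN$, the worst-case number of predictor steps needed to divide the duality gap by $e^T$ has order $\sqrt{dT}$ for $1\le T\le d$, and order $d\log(1+T/d)$ for $T\ge d$. If there is no strictly feasible point, the upper bounds apply after facial reduction.

## 1. Introduction

Quadratic control of discrete-time linear systems with Markovian jumps and multiplicative noise leads to a set of coupled Riccati equations, see Dragan, Morozan and Stoica [6]. The maximal solution can be computed by recurrence equations or by optimization over linear matrix inequalities (the LMI approach), see Rami and Zhou [14] and Ivanov [7].

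Let $A_l(i)$ be $n\times n$ and $B_l(i)$ be $n\times k$ real matrices, where $l=0,\dots,r$ and $i=1,\dots,N$. Let $(p_{ij})$ be a stochastic matrix. For a tuple $\mathbf X=(X(1),\dots,X(N))$ of symmetric matrices put $\mathcal E_i(\mathbf X)=\sum_jp_{ij}X(j)$ and

$$
\mathcal S(i,\mathbf X)=\begin{pmatrix}Q(i)-X(i)&L(i)\\ L(i)^T&R(i)\end{pmatrix}+\sum_{l=0}^r\begin{pmatrix}A_l(i)&B_l(i)\end{pmatrix}^T\mathcal E_i(\mathbf X)\begin{pmatrix}A_l(i)&B_l(i)\end{pmatrix}.
$$

The symmetric weights $Q(i),R(i)$ may be singular or indefinite. In terms of the blocks of $\mathcal S(i,\mathbf X)$, the Riccati equations are

$$
\mathcal S_{11}=\mathcal S_{12}\mathcal S_{22}^\dagger\mathcal S_{21},\qquad \mathcal S_{22}\ge0,\qquad \operatorname{Ker}\mathcal S_{22}\subseteq\operatorname{Ker}\mathcal S_{12},\qquad i=1,\dots,N. \tag{1}
$$

The LMI approach solves

$$
\max\ \sum_i\operatorname{tr}X(i)\quad\text{subject to}\quad \mathcal S(i,\mathbf X)\ge0,\quad i=1,\dots,N. \tag{2}
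$$

This is problem (16) of [7]. We use the hypotheses of [7, Theorem 4.2].

**Definition 1.1.** *The data are admissible if (2) is feasible and the system is stabilizable. The latter means that, for some gains $F(i)$, the operator*

$$
\mathcal L_F(\mathbf X)(i)=\sum_l(A_l(i)+B_l(i)F(i))^T\mathcal E_i(\mathbf X)(A_l(i)+B_l(i)F(i))
$$

*has spectral radius less than one.*

Ivanov accelerates the LMI approach by the substitution $Y(i)=\mathcal E_i(\mathbf X)$. In his experiments this lowers the computing time, while the average number of LMI iterations stays between 34 and 49 for every size and type of weights tested. An invertible substitution, followed by a fixed congruence of the constraints, preserves the central path. We therefore ask how many steps this path itself requires.

Suppose first that (2) is strictly feasible, and let $\mathcal S(\mathbf X)$ be the direct sum of its constraint matrices. It has order $\nu=(n+k)N$. For $\mu=e^t$, let $S(t)$ be its value at the maximizer of $\sum_i\operatorname{tr}X(i)+\mu\log\det\mathcal S(\mathbf X)$, and let $Z(t)=\mu S(t)^{-1}$. With a prime denoting $d/dt$, define

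$$
D=S^{-1/2}S'S^{-1/2},\qquad \kappa(t)=\|D-D^2\|^{1/2},
$$

where the norm is the Frobenius norm. Then $\int\kappa\,dt$ is the curvature integral of Sonnevend, Stoer and Zhao [15], which was extended to semidefinite programs in [8]. If (2) is not strictly feasible, these definitions refer to the reduced problem of section 2.

We consider the predictor–corrector method [10, 15] with exact recentering. From a central point it follows the tangent of $(S,Z)$ as far as

$$
\|S^{1/2}ZS^{1/2}/\mu-I\|\le\tfrac14,\qquad \mu=\langle S,Z\rangle/\nu, \tag{3}
$$

permits. It then returns to the central point with the new value of $\mu$. Let $K(d,T)$ be the largest number of predictor steps needed to divide $\mu$ by at least $e^T$. The maximum is over all admissible data with $nN\le d$, all $k$ and $r$, and all central starting points.

**Theorem 1.1.**

(i) *All admissible data satisfy $\int_{\mathbb R}\kappa\,dt\le768\pi\,nN$. For every $n$ and $N$, some admissible data satisfy $\int_{\mathbb R}\kappa\,dt\ge0.4\,nN$.*

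(ii) *Up to absolute constant factors,*

$$
K(d,T)\asymp\begin{cases}\sqrt{dT},&1\le T\le d,\\ d\log(1+T/d),&T\ge d.\end{cases}
$$

(iii) *For every $n,N$ and $\gamma\in(0,1)$ there are admissible data and an interval of values of $\mu$ with the following property. Every polygon of primal–dual feasible pairs that crosses this interval within the wide neighbourhood $\lambda_{\min}(SZ)\ge\gamma\mu$ has more than $nN$ segments.*

*All lower bounds hold with $k=1$, $r=0$, $R(i)>0$, $Q(i)=0$ and $L(i)=0$.*

The general estimate for semidefinite programs is $O(\sqrt\nu\,T)$ steps [13], and it is nearly attained by linear programs [12]. Strict complementarity gives superlinear convergence [9], but only from a point that depends on the data. Monteiro and Tsuchiya [11] bound the curvature integral of a linear program through a condition number of its matrix. For general linear programs, following the path can require exponentially many segments [1, 2].

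Better estimates are known for linear programs with two nonzero entries per row or column [4] and for some M-matrix problems [16]. We know of no earlier bound on the curvature integral of (2) that is independent of the coefficients, even for the classical case $N=1$, $r=0$.

Section 2 reduces all admissible data to one normal form. Section 3 proves the upper bounds, and section 4 constructs the examples.

We write $Y[x]=x^TYx$ and $\langle X,Y\rangle=\operatorname{tr}XY$. Tuples are identified with block diagonal matrices. The spectral norm is $\|\cdot\|_2$, and $|E|$ is the Lebesgue measure of a set $E\subseteq\mathbb R$.

## 2. The positive semidefinite case

The block $\mathcal S_{22}$ may be singular at the maximal solution, and (2) may have no strictly feasible point. The next lemma shows that removing the common kernels preserves the Riccati structure. The first step of its proof is the usual monotone argument, compare [6, 7].

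**Lemma 2.1.** *For admissible data, (1) has a maximal solution $\tilde{\mathbf X}$. After the substitution $\Delta=\tilde{\mathbf X}-\mathbf X$, a fixed congruence, and removal of kernels common to all feasible points, (2) becomes the problem of minimizing $\operatorname{tr}\Delta$ subject to nonnegativity of the forms*

$$
S(i,\Delta)[x,u]=\Delta(i)[x]+\tilde R(i)[u]-\sum_{j,l}\Delta(j)[A_{ijl}x+B_{ijl}u]. \tag{4}
$$

*Here $\Delta(i)$ has order $n_i\le n$, each $\tilde R(i)$ is positive definite, and the operator $\mathcal L(\Delta)(i)=\sum_{j,l}A_{ijl}^T\Delta(j)A_{ijl}$ has spectral radius less than one. If (2) is strictly feasible, nothing is removed.*

*Proof.* For $\mathbf X$ above some feasible point define

$$
\mathcal P(i,\mathbf X)[x]=X(i)[x]+\min_u\mathcal S(i,\mathbf X)[x,u].
$$

This map is finite and monotone, and $\mathcal P(\mathbf X)\ge\mathbf X$ at feasible points. Take a stabilizing $F$, and let $\mathbf X^0$ solve the linear equations $\mathcal S(i,\mathbf X^0)[x,F(i)x]\equiv0$. Every feasible $\mathbf X$ satisfies $(\mathrm{Id}-\mathcal L_F)(\mathbf X^0-\mathbf X)\ge0$, so $\mathbf X\le\mathbf X^0$. Also $\mathcal P(\mathbf X^0)\le\mathbf X^0$.

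Hence the iterates $\mathbf X^{q+1}=\mathcal P(\mathbf X^q)$ decrease to a limit $\tilde{\mathbf X}$ that dominates every feasible point. The limit is feasible, because $\mathcal S(i,\mathbf X^q)+\operatorname{diag}(X^q(i)-X^{q+1}(i),0)\ge0$. Monotonicity gives $\mathcal P(\tilde{\mathbf X})\le\tilde{\mathbf X}$. Thus $\tilde{\mathbf X}$ solves (1), and it is maximal because all solutions of (1) are feasible.

Let $\tilde F(i)$ be a minimizing gain at $\tilde{\mathbf X}$, and put $\tilde R(i)=\mathcal S_{22}(i,\tilde{\mathbf X})$. The vectors $(x,\tilde F(i)x)$ lie in the kernel of $\mathcal S(i,\tilde{\mathbf X})$. Therefore $\mathcal S(i,\mathbf X)[x,\tilde F(i)x+u]$ equals (4), with

$$
A_{ijl}=\sqrt{p_{ij}}\,(A_l(i)+B_l(i)\tilde F(i)),\qquad B_{ijl}=\sqrt{p_{ij}}\,B_l(i).
$$

Choose $\Delta^0$ in the relative interior of the feasible set. All feasible $\Delta$ are positive semidefinite, so they vanish on $\operatorname{Ker}\Delta^0$. For $x\in\operatorname{Ker}\Delta^0(i)$ and $u\in\operatorname{Ker}\tilde R(i)$, nonnegativity of (4) forces

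$$
A_{ijl}x+B_{ijl}u\in\operatorname{Ker}\Delta^0(j). \tag{5}
$$

We may therefore compress all matrices to the ranges of $\Delta^0(i)$ and $\tilde R(i)$, using orthonormal bases. This preserves the feasible set, the objective and the form (4), and it makes $\Delta^0$ and $\tilde R$ positive definite. Under strict feasibility they were positive definite already.

Since $\mathcal L\Delta^0\le\Delta^0$, the spectral radius of $\mathcal L$ is at most one. Suppose it equals one. The Perron–Frobenius theorem for cones gives $0\ne\Omega\ge0$ with $\mathcal L^*\Omega=\Omega$. Then $A_{ijl}$ maps the range of $\Omega(i)$ into that of $\Omega(j)$.

Use $\Delta^0(i)$ as the inner product in mode $i$, and let $U_i$ be the orthogonal projection onto the range of $\Omega(i)$. Since $\langle\Omega,\Delta^0-\mathcal L\Delta^0\rangle=0$, the vector $(U_ix,0)$ lies in the kernel of $S(i,\Delta^0)$. Consequently

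$$
|U_ix|^2=\sum_{j,l}|A_{ijl}U_ix|^2=\sum_{j,l}\big\langle A_{ijl}U_ix,\ U_j(A_{ijl}x+B_{ijl}u)\big\rangle .
$$

By Cauchy–Schwarz, $\sum_{j,l}|U_j(A_{ijl}x+B_{ijl}u)|^2\ge|U_ix|^2$ for all $x,u$. Extend the forms $Y(i)[x]=|U_ix|^2$ by zero on the removed kernels. By (5), the resulting nonzero tuple $Y\ge0$ satisfies $\mathcal L_FY\ge Y$ for every $F$. This contradicts stabilizability. $\square$

## 3. The LMI approach

We work with (4). Put $d_0=\sum_in_i\le nN$ and assume $d_0\ge1$, since otherwise the feasible set is a point. Individual $n_i$ may be zero. In particular, the upper bounds also cover the additional constraints on $\mathcal S_{22}$ in problems (10) and (11) of [7], which are blocks of type (4) without a state variable.

Let $S(\Delta)$ be the direct sum of the forms (4), with the state coordinates listed first. Then $S_{11}=\Delta-\mathcal L\Delta$. With $W=(\mathrm{Id}-\mathcal L^*)^{-1}I>0$ we have

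$$
\operatorname{tr}\Delta=\langle W,S_{11}\rangle .
$$

A small positive multiple of $(\mathrm{Id}-\mathcal L)^{-1}I$ is strictly feasible, and every strictly feasible $\Delta$ is positive definite. The function $\operatorname{tr}\Delta/\mu-\log\det S(\Delta)$ is strictly convex and coercive. Thus the central path exists and is smooth.

A matrix $Z\ge0$ is dual feasible if

$$
\langle Z,S(\Delta)-S(0)\rangle=\operatorname{tr}\Delta\quad\text{for all }\Delta. \tag{6}
$$

Both $Z(t)$ and $Z_*=\operatorname{diag}(W,0)$ satisfy (6). Along the path define

$$
\Theta=W^{1/2}S_{11}W^{1/2}/\mu,\qquad \Lambda=(S^{1/2}Z_*S^{1/2}/\mu)^{1/2}.
$$

The nonzero eigenvalues $z_1,\dots,z_{d_0}$ of $\Lambda$ are the eigenvalues of $\Theta^{1/2}$. By (6), $\langle S',Z'\rangle=\langle S',Z-Z_*\rangle=0$. Since $Z'=\mu S^{-1/2}(I-D)S^{-1/2}$, this gives

$$
\|D\|^2=\operatorname{tr}D=\langle\Lambda^2,D\rangle . \tag{7}
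$$

The first lemma describes the steps of the method and is not specific to Riccati equations. The step-length formula in it is standard [10, 15].

**Lemma 3.1.** *Either $\kappa\equiv0$ and one predictor step reaches the optimum, or $\kappa>0$ everywhere. In the second case:*

(a) *the function $H(t)=2\operatorname{arsinh}\frac1{2\kappa(t)}$ is 1-Lipschitz;*

(b) *one step replaces $t$ by $t-h(t)$, where $h=2\operatorname{arsinh}\frac1{4\kappa}$ and $H/2\le h\le H$;*

(c) *the integral of $\kappa$ over one step is at most $3/2$.*

*Proof.* Put $V=D-D^2$ and $U=S^{-1/2}(S''-S')S^{-1/2}$. Differentiating $SZ=\mu I$ twice with respect to $\mu$ gives $\mu S^{1/2}Z_{\mu\mu}S^{1/2}=-U-2V$. Since $\langle S_{\mu\mu},Z_{\mu\mu}\rangle=0$, we obtain $\|U+V\|=\|V\|$.

The matrix $D$ is similar to $S^{-1}S'$, so $(\operatorname{tr}p(D))'=\langle p'(D),U+V\rangle$ for every polynomial $p$. Taking $p(x)=(x-x^2)^2$ and using $(I-2D)^2=I-4V$, we find

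$$
|(\kappa^4)'|=2|\langle V(I-2D),U+V\rangle|\le2\kappa^4\sqrt{1+4\kappa^2}.
$$

Gronwall's inequality gives the stated alternative. When $\kappa>0$, the estimate is equivalent to $|H'|\le1$.

At the predictor point $(S,Z)-\alpha(S',Z')$, the product of the two matrices is similar to $\mu((1-\alpha)I+\alpha^2V)$. Since $\operatorname{tr}V=0$, condition (3) reads $\alpha^2\kappa^2\le(1-\alpha)/4$. Substituting $1-\alpha=e^{-h}$ gives the formula in (b). The bounds on $h$ follow from monotonicity and concavity of arsinh.

For (c), evaluate $H$ and $h$ at the start of the step, and put $x=\sinh(H/2)$. Then

$$
H-h=2\int_{x/2}^x\frac{d\xi}{\sqrt{1+\xi^2}}\ge\tanh(H/2)=:w.
$$

By (a), the integral over the step is at most

$$
\int_w^H\frac{dy}{2\sinh(y/2)}=\log\frac{\tanh(H/4)}{\tanh(w/4)}\le\log\frac1{\tanh(1/4)}<\frac32 .\qquad\square
$$

The Riccati structure enters through the next inequality. Its proof uses the parallel sum of Anderson and Duffin [3].

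**Lemma 3.2.** *At every central point, $\operatorname{tr}\Theta\le\operatorname{tr}\Theta^{1/2}$.*

*Proof.* Let $\Delta$ be central and $S=S(\Delta)$. Take a tuple $\Gamma>0$ and put $Y=(\mathrm{Id}-\mathcal L)^{-1}\Gamma>0$. For $\eta>0$ let $\Delta_\eta=(\Delta^{-1}+\eta Y^{-1})^{-1}$. In each mode,

$$
\Delta_\eta[x]=\min_{x_1+x_2=x}\big(\Delta[x_1]+Y[x_2]/\eta\big). \tag{8}
$$

In the formula (4) for $S(\Delta_\eta)$, use the minimizing decomposition of $x$ in the first term. In each subtracted term, apply (8) to the decomposition $(A_{ijl}x_1+B_{ijl}u)+A_{ijl}x_2$. This gives

$$
S(\Delta_\eta)[x,u]\ge S[x_1,u]+\Gamma[x_2]/\eta .
$$

With $v=S_{11}x+S_{12}u$, the right side is at least

$$
S[x,u]-2v^Tx_2+\Gamma[x_2]/\eta\ \ge\ S[x,u]-\eta\,\Gamma^{-1}[v].
$$

Hence $S(\Delta_\eta)\ge S-\eta S\operatorname{diag}(\Gamma^{-1},0)S$. Taking the inner product with $Z=\mu S^{-1}$ and using (6), we get

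$$
\operatorname{tr}\Delta-\operatorname{tr}\Delta_\eta\le\eta\mu\langle\Gamma^{-1},S_{11}\rangle .
$$

Divide by $\eta$ and let $\eta\to0$. Then $\operatorname{tr}(\Delta Y^{-1}\Delta)\le\mu\langle\Gamma^{-1},S_{11}\rangle$. By Cauchy–Schwarz,

$$
(\operatorname{tr}\Delta)^2\le\operatorname{tr}Y\cdot\operatorname{tr}(\Delta Y^{-1}\Delta)\le\mu\langle W,\Gamma\rangle\langle\Gamma^{-1},S_{11}\rangle .
$$

The left side is $\mu^2(\operatorname{tr}\Theta)^2$. For $\Gamma=W^{-1/2}\Theta^{1/2}W^{-1/2}$ the right side is $\mu^2(\operatorname{tr}\Theta^{1/2})^2$. $\square$

We now introduce a potential that is monotone along the path:

$$
\Phi(t)=\sum_j\big(2z_j-z_j^2+4\log(1+z_j)\big),\qquad a(t)=-\Phi'(t),\qquad b=1+4\log2<4.
$$

**Lemma 3.3.** *For all $t$,*

$$
0\le\Phi\le bd_0,\qquad \operatorname{dist}(\Phi,b\mathbb Z)\le96a,\qquad \kappa^2\le8a+\sqrt{8a}.
$$

*Proof.* Put

$$
\delta=\sum_j(z_j-z_j^2),\qquad g(z)=\frac{z(1-z)}{1+z},\qquad \chi=\sum_j\frac{z_j(1-z_j)^2}{1+z_j}.
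$$

Lemma 3.2 says that $\delta\ge0$. Also $\|g(\Lambda)\|^2\le\chi$.

Let $G=\mu^{-1/2}S^{1/2}\binom{W^{1/2}}{0}$. Then $\Theta=G^TG$, $\Lambda^2=GG^T$ and $\Theta'=G^T(D-I)G$. Differentiating $\Phi$ as the trace of a smooth function of $\Theta>0$ gives

$$
\Phi'=\langle2\Lambda-\Lambda^2+g(\Lambda),\,D-I\rangle .
$$

By (7),

$$
\langle2\Lambda-\Lambda^2,D-I\rangle=-\|D-\Lambda\|^2-2\delta .
$$

Moreover,

$$
\langle g(\Lambda),D-I\rangle=-\chi+\langle g(\Lambda),D-\Lambda\rangle\le-\tfrac12\chi+\tfrac12\|D-\Lambda\|^2 .
$$

Therefore

$$
a\ge2\delta+\tfrac12\big(\chi+\|D-\Lambda\|^2\big). \tag{9}
$$

Consider $\psi(z)=4z-3z^2+4\log(1+z)$, so that $\sum_j\psi(z_j)=\Phi+2\delta$. On $[0,\infty)$ this function is concave, with $\psi(1)=b$, $\psi'(1)=0$ and $|\psi''|\le10$. Thus $0\le\delta\le\Phi\le bd_0$.

The summand of $\chi$ is at least $z/6$ for $z<\frac12$, and at least $(1-z)^2/3$ for $z\ge\frac12$. In the first range $0\le\psi(z)\le8z$. In the second, $|\psi(z)-b|\le5(1-z)^2$. Hence

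$$
\operatorname{dist}(\Phi,b\mathbb Z)\le2\delta+48\chi\le96a .
$$

Finally, let $P$ be the spectral projection of $\Lambda$ for $[\frac12,\infty)$. The same bounds on the summands give $\|\Lambda-P\|^2\le3\chi$. For $E=D-P$, inequality (9) yields

$$
\|E\|^2\le4(\|D-\Lambda\|^2+\chi)\le8a.
$$

Since $D-D^2=(I-P)E(I-P)-PEP-E^2$, we have $\kappa^2\le\|E\|+\|E\|^2$. $\square$

**Theorem 3.1.** *For admissible data with $nN\le d$ and every $s>0$,*

$$
|\{t\in\mathbb R:\kappa(t)>s\}|\le768\,d\log(1+s^{-2}). \tag{10}
$$

*Consequently the upper bounds in Theorem 1.1 hold.*

*Proof.* Let $\sigma>0$. On the set $\{a>\sigma\}$ we have $2a\ge\sigma+\operatorname{dist}(\Phi,b\mathbb Z)/96$. The substitution $y=\Phi(t)$ gives

$$
|\{a>\sigma\}|\le\int_0^{bd}\frac{2\,dy}{\sigma+\operatorname{dist}(y,b\mathbb Z)/96}\le384\,d\log\Big(1+\frac1{48\sigma}\Big).
$$

If $\kappa>s$, Lemma 3.3 implies $\sqrt{8a}>s^2/(1+s)$. Take $\sigma=s^4/(8(1+s)^2)$. Then $1+1/(48\sigma)\le(1+s^{-2})^2$, which proves (10). Since $\int_0^\infty\log(1+s^{-2})\,ds=\pi$, we obtain $\int\kappa\,dt\le768\pi d$.

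To count steps, assume $\kappa>0$ and put $C=768d$. We have $1+\kappa^{-2}=2\cosh H-1$, and $\log(2\cosh y-1)\le\min(y,y^2)$ for $y>0$. So (10) gives

$$
|\{H<y\}|\le C\min(y,y^2).
$$

By Lemma 3.1, $H\le3h$ throughout a step of length $h$. Each step therefore contributes at least $1/3$ to $\int dt/H$. All steps but the last lie in $[t_0-T,t_0]$, where $t_0$ is the starting value. The number of steps is thus at most

$$
1+3\int_{t_0-T}^{t_0}\frac{dt}H\le1+3\int_0^\infty\frac{\min(T,Cy,Cy^2)}{y^2}\,dy .
$$

The last integral is always at most $2\sqrt{CT}$. For $T\ge d$, splitting it at $1$ and $T/d$ bounds it by $C+C\log(T/d)+d$. $\square$

## 4. The positive definite case

Both examples have $k=1$, $r=0$, $Q(i)=0$, $L(i)=0$ and $R(i)>0$, and the operator $\mathcal L_F$ with $F=0$ is nilpotent. The data are therefore admissible, $\tilde{\mathbf X}=0$, and (2) already has the form (4) with $\Delta=-\mathbf X$. From any positive semidefinite start, recurrence (12) of [7] finds $\tilde{\mathbf X}$ exactly in at most $n$ sweeps.

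The first example has $nN$ separated bends.

**Example 4.1.** *Let $d=nN$ and $M\ge e^8$. Take $(p_{ij})=I$, $B_0(i)=e_1$ and $R(i)=M^{n(i-1)}$. Let $A_0(i)e_j=M^{-1/2}e_{j+1}$ for $j<n$, and $A_0(i)e_n=0$.*

**Lemma 4.1.** *In Example 4.1 there are $d$ points of $[\log\frac12,\log(2M^{d-1})]$, at mutual distances at least $\log(M/3)$, at which $H<2$.*

*Proof.* Fix a mode and write $R=R(i)$. For $\Delta(i)=\operatorname{diag}(x_1,\dots,x_n)$ the constraint matrix is diagonal. Its entries are $s_j=x_j-x_{j+1}/M$, with $x_{n+1}=0$, and $s_0=R-x_1$. The gradient of the barrier at such a point is also diagonal, because the columns of $(A_0(i)\ B_0(i))$ are multiples of coordinate vectors. Hence the central path is diagonal.

Put $y_0=s_0/R$ and $y_j=M^{1-j}s_j/R$. The problem becomes minimization of $\sum_jc_jy_j$ over the simplex $y\ge0$, $\sum_{j=0}^ny_j=1$, where

$$
c_j=R\,\frac{M^j-1}{M-1}.
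$$

Its central path is

$$
y_j=\frac\mu{\tau+c_j},\qquad \mu=\frac\tau{\sum_lv_l},\qquad v_l=\frac\tau{\tau+c_l},\qquad\tau>0. \tag{11}
$$

Let $D_j=y_j'/y_j$. Differentiating $\mu/y_j=\tau+c_j$ shows that $1-D_j$ is proportional to $y_j$. Together with $\sum_jy_jD_j=0$, this gives

$$
1-D_j=v_j\frac{\sum_lv_l}{\sum_lv_l^2}.
$$

Take $\tau=c_j$ with $j\ge1$. Then $v_0=1$ and $v_j=\frac12$. Also $1-v_l\le M^{l-j}$ for $l<j$, and $v_l\le M^{j-l}$ for $l>j$. Consequently

$$
j\le\sum_lv_l\le j+1,\qquad \sum_lv_l(1-v_l)\le\tfrac12,\qquad \sum_lv_l^2\ge1.
$$

Thus $1-D_j\in[\frac12,\frac34]$, so $\kappa^2\ge\frac3{16}$ and $H<2$. The corresponding $\mu$ lies in $[c_j/(j+1),c_j/j]$. Over all modes, these $d$ values belong to $[\frac12,2M^{d-1}]$, and consecutive ratios are at least $M/3$. $\square$

The second example places many bends in a short interval. Many identical barrier terms push the path towards the boundary. This idea comes from the redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [5], see also [12].

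**Example 4.2.** *Let $n=1$ and $A_0(i)=0$, $R(i)=1$ in every mode. For an integer $J\ge2$ put $m=1200J^2$ and $\varphi_j=\frac\pi{12}(1+j/J)$. Take two groups of $m$ absorbing modes with $B_0(i)=0$. Add modes $j=1,\dots,J$ with*

$$
B_0(j)^2p_{ji}=\begin{cases}\cos\varphi_j/m,&i\text{ in the first group},\\ \sin\varphi_j/(100m),&i\text{ in the second group},\\0,&\text{otherwise},\end{cases}
$$

*where $B_0(j)^2=\cos\varphi_j+\frac1{100}\sin\varphi_j$. There are at most $2401J^2$ modes.*

**Lemma 4.2.** *In Example 4.2, $\int\kappa\,dt\ge J-7$ over an interval of length $6$.*

*Proof.* By symmetry, on the central path $\Delta(i)$ has a common value $x$ in the first group and a common value $100y$ in the second. Put

$$
s_j=1-x\cos\varphi_j-y\sin\varphi_j,\qquad p=\frac1m\sum_j\frac1{s_j}.
$$

The $s_j$ are entries of the diagonal matrix $S$. The centrality conditions are

$$
\frac1x=\frac1\mu+\frac1m\sum_j\frac{\cos\varphi_j}{s_j},\qquad \frac1y=\frac{100}\mu+\frac1m\sum_j\frac{\sin\varphi_j}{s_j}.
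$$

Multiplying them by $x$ and $y$ and adding gives $p\le2+J/m\le3$. Since $x<2$, the first condition gives $p\ge\frac14$ for $\mu\ge4$.

At $\mu=4$ we have $y/x\le\frac4{100}\cdot\frac{13}4<\tan\frac\pi{12}$. At $\mu=1600$ we have $1/y\le\frac1{16}+\frac p2\le\frac34p<1/x$. Hence the polar angle of $(x,y)$ takes the values $\varphi_1,\dots,\varphi_J$ at some times $t_1<\dots<t_J$ in $[\log4,\log1600]$. This interval has length less than $6$.

At $t_j$ the radius of $(x,y)$ is below one, because $s_j>0$. For $l\ne j$ this gives

$$
s_l(t_j)\ge1-\cos(\varphi_l-\varphi_j)\ge\frac{(l-j)^2}{44J^2}.
$$

Thus $\sum_{l\ne j}1/s_l(t_j)\le145J^2$, while $mp\ge300J^2$. It follows that $1/s_j(t_j)\ge155J^2$. For $j<J$ we also have $1/s_j(t_{j+1})\le44J^2$.

So $\log s_j$ changes by more than one on $[t_j,t_{j+1}]$, and its derivative is an eigenvalue of $D$. Every eigenvalue $\lambda$ of $D$ satisfies $|\lambda(1-\lambda)|\le\kappa^2$, whence $\|D\|_2\le1+\kappa$. Summing over $j$ gives $\int_{t_1}^{t_J}(1+\kappa)\,dt\ge J-1$. $\square$

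**Theorem 4.1.** *The lower bounds in Theorem 1.1 hold.*

*Proof.* (i) Take Example 4.1. Within distance one of each point in Lemma 4.1 we have $H\le3$. Therefore

$$
\int_{-\log M}^{d\log M}\kappa\,dt\ge\frac d{\sinh(3/2)}>0.4\,d. \tag{12}
$$

(ii) We distinguish three ranges.

*The range $T\ge16d$.* Take Example 4.1 with $\log M=T/(d+1)$, and start at $t_0=d\log M$. Let $t_*$ be one of the points in Lemma 4.1, and put $\ell=\log(M/3)$. By Lemma 3.1, $h(t)\le2+|t-t_*|$.

The first iterate at or below $t_*$ therefore has $t_*-t\le2$. Each later step at most doubles $t_*-t+2$. Hence at least $\log_2(\ell+2)-2$ steps start in $(t_*-\ell,t_*]$. These $d$ intervals are disjoint and lie in $[t_0-T,t_0]$. Since $\ell+2>\log M\ge T/(2d)$, we obtain

$$
K(d,T)\ge d\log_2\frac T{8d}.
$$

*The range $10^{-6}d\le T\le16d$.* Take $M=e^8$ in (12). The interval there is covered by at most $32d/T$ intervals of length $T$. On one of them $\int\kappa\,dt\ge T/80$. Lemma 3.1(c) gives $K(d,T)\ge T/120$, which has the required order in this range.

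*The range $1\le T\le10^{-6}d$.* Put $q=\lceil T\rceil$ and $J=\lfloor\sqrt{d/q}/49\rfloor\ge14$. Take $q$ disjoint copies of Example 4.2, which together have at most $d$ modes. In copy number $i$, multiply all weights $R$ by $e^{6i}$. This translates its curvature by $6i$ in the variable $t$.

The curvature of a direct sum is at least that of each summand. Hence $\int\kappa\,dt\ge q(J-7)\ge qJ/2$ over an interval of length $6q\le12T$. Some interval of length $T$ carries at least $qJ/24$. By Lemma 3.1(c), $K(d,T)\ge qJ/36$, which has order $\sqrt{dT}$.

(iii) Take Example 4.1 and the interval $M^{-1}\le\mu\le M^d$. We use the usual comparison between the wide neighbourhood and the central path, as in [1]. Let $(S,Z)$ lie in the neighbourhood, and let $(S_c,Z_c)$ be the central pair with the same $\mu$. By (6),

$$
\langle S,Z_c\rangle+\langle S_c,Z\rangle=2\nu\mu .
$$

Thus $S\le2\nu S_c$ and $Z\le2\nu Z_c$. Together with $S\ge\gamma\mu Z^{-1}$, this gives

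$$
\frac\gamma{2\nu}S_c\le S\le2\nu S_c. \tag{13}
$$

Fix a mode and an index $j\ge1$, and put $\omega=M^{1/3}$. By (11), $y_j\le\min(1,\mu/c_j)$ on the whole path, and $y_j\ge1/(n+2)$ at $\mu=c_j$.

Suppose that one segment covers all $\mu\in[c_j/\omega,c_j\omega]$. By (6), $\mu$ is affine along the segment. The diagonal entry of $S$ corresponding to $y_j$, normalized in the same way, is therefore an affine function $\hat y(\mu)$. By (13),

$$
\hat y(c_j/\omega)\le\frac{2\nu}\omega,\qquad \hat y(c_j\omega)\le2\nu,\qquad \hat y(c_j)\ge\frac\gamma{2\nu(n+2)}.
$$

Interpolating the first two bounds gives $\hat y(c_j)\le4\nu/\omega$. This contradicts the third once $M$ is so large that $\omega>8\nu^2(n+2)/\gamma$.

Over all modes, the $nN$ intervals $(c_j/\omega,c_j\omega)$ are disjoint and lie in $[M^{-1},M^d]$. Each must contain the value of $\mu$ at an interior vertex of the polygon. The polygon therefore has more than $nN$ segments. $\square$

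## 5. Conclusion

For stabilizable and feasible data, the worst-case curvature integral of the LMI approach has order $nN$. The upper bound does not depend on the signs of the weights, the stability margin, or the numbers of controls and noise terms. The worst-case number of predictor steps is determined up to constants as a function of $nN$ and the accuracy. Invertible substitutions such as $Y(i)=\mathcal E_i(\mathbf X)$ may make the steps cheaper, but cannot change their number.

These are step counts in exact arithmetic. They exclude the work of finding a first central point, of recentering, and of finding the kernels in Lemma 2.1. They do not describe the particular solver used in [7]. The lower bound for $T\ge nN$ holds for every pair $(n,N)$, whereas the construction giving $\sqrt{nNT}$ for small $T$ uses $n=1$.
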